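# Mirror Descent Overshoot in Variationally Stable Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all players of a variationally stable game run lazy online mirror descent (OMD), their joint action converges to equilibrium. We ask whether it stays close once it has come close. In general it does not: a variationally stable equilibrium can be Lyapunov unstable. If the equilibrium is strongly stable with condition number $\kappa$, we prove stability for all action sets and regularizers, and we determine the order of the worst-case factor $\Lambda$ by which the distance to equilibrium can grow. For two players with $m$-dimensional actions and large $m$ and $\kappa$, we show that $\log\log\Lambda=\frac m2\log\kappa+O(m+\log\kappa)$. The overshoot of the last iterate is therefore doubly exponential in the dimension, while that of the time average is at most $4\kappa$. The lower bound holds for smooth, strongly monotone games on polytopes, with Euclidean regularizers and arbitrarily small steps. The same law governs the amplification of persistent gradient errors.**

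## I. Introduction

Learning in a repeated game is often modeled by letting each player run an online optimization algorithm. A standard choice is lazy online mirror descent (OMD), also called dual averaging. The player adds up its payoff gradients in a score vector and plays a regularized best response to that score. Zhou, Mertikopoulos, Moustakas, Bambos and Glynn [1] showed that the last iterate of this process converges to a Nash equilibrium whenever the equilibrium is *variationally stable*. Their Lyapunov function, the Fenchel coupling, is a function of the scores. It is tied to the actions by a qualitative hypothesis, that the choice map be *Fenchel coupling conforming*.

An observer of the game sees actions rather than scores. Convergence does not tell this observer whether play that looks settled will remain so. Nor does it say whether a small error in the feedback has a small effect. Both issues lead to one question: *once the joint action has come close to a variationally stable equilibrium, how far away can it later go?*

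### Our Contributions

First, we show that variational stability alone does not keep play close. In an explicit game on a disc and an interval, play can start arbitrarily near the equilibrium and move a unit distance away (Theorem 1).

Second, we bound the overshoot at every strongly stable equilibrium, including those of strongly monotone games with Lipschitz gradients (Theorem 2). The bound depends only on the condition number and the players' dimensions. It is uniform over action sets, regularizers and initial scores, and it does not require conformity.

Third, we show that this doubly exponential bound has the correct order (Theorem 3). This is our main result. For instance, with $m=40$ and $\kappa=1728$, the distance to equilibrium can grow by a factor larger than $10^{3{,}000{,}000}$, in a game satisfying every hypothesis of the convergence theorems of [1].

Finally, we transfer these results to biased feedback (Theorems 4 and 5).

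### Related work

The closest works are [1], [2] and [3], the last of which also allows a vanishing bias. They use conformity, also called reciprocity, to pass between the coupling and the distance. This hypothesis is restrictive. For Euclidean regularizers it is only guaranteed on polytopes [4], and for continuous Legendre regularizers it characterizes polytopes [5]. We know of no earlier overshoot bound for these games that is uniform over action sets and regularizers, and of no comparable lower bound.

The long memory of lazy methods is known to cause other problems: slow last-iterate convergence in bilinear games [6], exponentially long convergence times in potential games [7], and non-convergence in nonconvex optimization [8]. Those examples are not strongly monotone.

Several techniques below have precedents. Counting directions to obtain dimension-dependent bounds is central to the theory of self-contracted curves [9], [10]. Thickening by a unit ball to halve an exponent is an idea from Dudley [11]. Building a convex object around a prescribed trajectory follows the spirit of [12], [13].

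## II. Online Mirror Descent on Concave Games

### A. Concave Games

We use the model of [1]. Player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{m_i}$ and a continuous payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$ that is concave in $x_i$. The field $v=(\nabla_{x_i}u_i)_i$ is continuous. A point $x^*$ is a Nash equilibrium exactly when $\langle v_i(x^*),x_i-x_i^*\rangle\le0$ for all $i$ and all $x_i\in\mathcal X_i$. All norms are Euclidean.

### B. Online Mirror Descent

Each player has a continuous, $K$-strongly convex regularizer $h_i$ and the choice map
$$C_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\{\langle y_i,x_i\rangle-h_i(x_i)\}.$$
For the Euclidean regularizer $\frac12\|x_i\|^2$, this map is the projection onto $\mathcal X_i$.

> **Algorithm 1** OMD with steps $\alpha_t>0$ and feedback errors $b^t$
>
> 1: Fix an initial score $y^0$.
>
> 2: For $t=0,1,\dots$, set $x^t=C(y^t)$ and $y^{t+1}=y^t+\alpha_t\,(v(x^t)+b^t)$.

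We call a run *exact* if all $b^t$ vanish.

Fix an equilibrium $x^*$ and let $h=\sum_ih_i$. The Fenchel coupling is $F(y)=h(x^*)+h^*(y)-\langle y,x^*\rangle\ge0$. The choice map is conforming at $x^*$ if $C(y^t)\to x^*$ implies $F(y^t)\to0$. Standard convex duality gives $\nabla F(y)=C(y)-x^*$ and
$$0\le F(y')-F(y)-\langle C(y)-x^*,y'-y\rangle\le\tfrac1{2K}\|y'-y\|^2,\tag{1}$$
$$\langle C_i(y_i)-C_i(y_i'),y_i-y_i'\rangle\ge K\|C_i(y_i)-C_i(y_i')\|^2.\tag{2}$$

*Remark 1.* An exact run is an Euler scheme for
$$\dot y=v(C(y)).\tag{3}$$
If $v$ is Lipschitz, the right-hand side is bounded and Lipschitz, so Euler schemes converge uniformly on bounded time intervals. Suppose the solution from $y^0$ reaches $\|C(y)-x^*\|>r$. Then there is $\bar\alpha>0$ such that every exact run from $y^0$ with $\alpha_t\le\bar\alpha$ and $\sum\alpha_t=\infty$ does so too. In this case we say that *OMD escapes to distance $r$ from $y^0$*.

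## III. Variational Stability and Lyapunov Stability

### A. An Unstable Equilibrium

**Definition 1** ([1])**.** A point $x^*$ is *variationally stable* if $\langle v(x),x-x^*\rangle<0$ for all $x\in\mathcal X\setminus\{x^*\}$.

**Theorem 1.** *There is a two-player concave game with Lipschitz $v$ and a variationally stable equilibrium $x^*$, with $v(x^*)=0$, that has the following property under Euclidean regularizers. For every $\delta>0$, OMD escapes to distance $1$ from some $y^0$ with $\|C(y^0)-x^*\|\le\delta$.*

*Proof:* Player 1 chooses $a$ in the unit disc and player 2 chooses $w\in[0,1]$. Put $a^*=(1,0)$, $x^*=(a^*,0)$ and $s=\|a-a^*\|^2$, and let
$$u_1=-w\big(\langle a^*,a\rangle+\tfrac38s\big)-(s-8w)_+^2,\qquad u_2=w\big(\tfrac34s+\langle a^*,a\rangle-1\big)-\tfrac12w^2 .$$
The game is concave, $v$ is Lipschitz, and $v(x^*)=0$. Moreover
$$\langle v(x),x-x^*\rangle=-w^2-4s(s-8w)_+,$$
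so $x^*$ is variationally stable.

Write $y_1=R(\cos\theta,\sin\theta)$. As long as $R\ge1$ and $y_2=w\in[s/8,1]$, we have $s=2-2\cos\theta$, and (3) becomes
$$\dot R=-\tfrac w4(3+\cos\theta),\qquad R\dot\theta=\tfrac w4\sin\theta,\qquad \dot w=\tfrac s4-w .$$
Start at a small angle $\theta_0>0$ with $w=s/4$, on the curve
$$\log R=\int_\theta^{\pi/2}\frac{3+\cos\varphi}{\sin\varphi}\,d\varphi,$$
which these equations preserve. Until $\theta$ reaches $\pi/2$, we have $R\ge1$, $s\le2$ and $w\le\frac12$. The inequality $8w>s$ also persists, because at equality
$$8\dot w-\dot s=8w-\frac{w\sin^2\theta}{2R}>0 .$$
Hence $\dot\theta$ is bounded below by a positive constant, and $\theta$ reaches $\pi/2$ in finite time. At that time $\|x-x^*\|\ge\sqrt2$. The initial action tends to $x^*$ as $\theta_0\to0$, so Remark 1 completes the proof. ■

### B. Strong Stability and the Overshoot Constant

**Definition 2.** Let $0<\mu\le L$. A Nash equilibrium $x^*$ is *strongly stable* with constants $(\mu,L)$ if, for all $x\in\mathcal X$,
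$$\langle v(x)-v(x^*),x-x^*\rangle\le-\mu\|x-x^*\|^2,\qquad\|v(x)-v(x^*)\|\le L\|x-x^*\|.$$
Its *condition number* is $\kappa=L/\mu$. We set
$$g(x)=\langle v(x^*),x^*-x\rangle\ge0,\qquad\rho(x)=\max\Big\{\|x-x^*\|,\sqrt{g(x)/\mu}\Big\}.$$

Strong stability implies variational stability. By compactness, it holds under the negative definite Hessian test of [1, Lemma 2]. We always have $\rho(x)\to0$ as $x\to x^*$, and $\rho(x)=\|x-x^*\|$ when $v(x^*)=0$.

**Definition 3.** The *overshoot constant* $\Lambda(m,\kappa)$ is the least $\Lambda$ such that
$$\sup_t\|x^t-x^*\|\le\Lambda\,\rho(x^0)$$
for every exact run with $\alpha_t\le\mu K/(4L^2)$. Here we range over all two-player concave games with $m_1,m_2\le m$ and a strongly stable equilibrium of condition number $\kappa$, all regularizers, and all initial scores.

## IV. Overshoot of OMD

### A. Upper Bound

We begin with a geometric count.

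**Lemma 1.** *Let $0<\eta\le\frac12$. Suppose unit vectors $p^1,q^1,\dots,p^J,q^J\in\mathbb R^m$ satisfy $\langle p^k,q^k\rangle\ge2\eta$ for all $k$, and $\langle p^l,q^k\rangle\le\eta$ for $k<l$. Then $J\le(8/\eta)^{(m+1)/2}$. If $m=1$, then $J\le2$.*

*Proof:* Consider the caps
$$\{p^k+w:\ \|w\|\le1,\ \langle q^k,w\rangle>1-\eta\}.$$
The functional $\langle q^k,\cdot\rangle$ exceeds $1+\eta$ on the $k$th cap and is at most $1+\eta$ on every later cap, so the caps are disjoint. They lie in the ball of radius 2. Each contains an open ellipsoid centered at $p^k+(1-\frac34\eta)q^k$, with semi-axis $\eta/4$ along $q^k$ and all other semi-axes $\sqrt{\eta/2}$. Comparing volumes gives the bound. If $m=1$, then $q^k=p^k$ and the $p^k$ are distinct. ■

Put $J_i=\lfloor(256\kappa)^{(m_i+1)/2}\rfloor$ if $m_i\ge2$, and $J_i=2$ if $m_i=1$. Define
$$J=\sum_iJ_i,\qquad M=(35\kappa N)^3,\qquad\bar\Lambda=M^{J+1}.$$

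**Theorem 2.** *Let $x^*$ be a strongly stable equilibrium of an $N$-player concave game. Run Algorithm 1 with any regularizers and any initial score, and suppose that for all $t$:*

1) *$\alpha_t\le\mu K/(4L^2)$;*
2) *$\|b^t\|\le\epsilon$.*

*Let $R=\max\{\rho(x^0),\epsilon/\mu\}$. Then, for all $t\ge1$,*
$$\frac{\sum_{u<t}\alpha_u\|x^u-x^*\|^2}{\sum_{u<t}\alpha_u}\le(4\kappa R)^2\qquad\text{and}\qquad\|x^t-x^*\|\le\bar\Lambda R .$$

*Remark 2.* The initial coupling $F(y^0)$ can be arbitrarily large, so the proof uses only differences of $F$. Each time the distance grows by the factor $M$, some player's score has moved in a direction that excludes a set of future action directions. Lemma 1 limits how often this can happen.

*Proof:* Replacing $(h,y,v,b,\alpha)$ by $(h/K,\,y/K,\,v/\mu,\,b/\mu,\,\alpha\mu/K)$, we may assume $\mu=K=1$ and $\alpha_t\le1/(4\kappa^2)$. The argument works for any positive upper bound on $R$, so we may also assume $R>0$. Write
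$$z^t=x^t-x^*,\quad r_t=\|z^t\|,\quad g_{i,t}=-\langle v_i(x^*),z_i^t\rangle\ge0,\quad g_t=\sum_ig_{i,t}.$$
Let $e^t=v(x^t)-v(x^*)+b^t$. Then $\|e^t\|\le\kappa r_t+R$ and $\langle e^t,z^t\rangle\le-r_t^2+Rr_t$.

**1) Two inequalities.** The function $F$ is nonincreasing in the direction $v(x^*)$, since $\langle\nabla F(y),v(x^*)\rangle=-g(C(y))$. Thus $F(y^{t+1})\le F(y^t+\alpha_te^t)$, and (1) gives
$$F(y^t)-F(y^{t+1})\ge\alpha_td(r_t),\qquad d(r)=r^2-Rr-\tfrac18(r+R)^2 .$$
We have $d(r)\ge\frac12r^2-\frac76R^2$ for all $r$, and $d(r)\ge\frac12r^2$ for $r\ge4R$.

For $s<t$, put $T^{s,t}=\sum_{u=s}^{t-1}\alpha_u$ and $D^{s,t}=-\sum_{u=s}^{t-1}\alpha_ue^u$. Then $y^s-y^t=D^{s,t}-T^{s,t}v(x^*)$. Convexity of $F$ and monotonicity of $C_i$ give, respectively,
$$\sum_{u=s}^{t-1}\alpha_ud(r_u)\le\langle z^s,D^{s,t}\rangle+T^{s,t}g_s,\tag{4}$$
$$\langle z_i^t,D_i^{s,t}\rangle+T^{s,t}g_{i,t}\le\langle z_i^s,D_i^{s,t}\rangle+T^{s,t}g_{i,s}.\tag{5}$$

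**2) The time average and single steps.** Let $\sigma^2=\sum_{u<t}\alpha_ur_u^2/T^{0,t}$. Then $\|D^{0,t}\|\le T^{0,t}(\kappa\sigma+R)$. Inequality (4) with $s=0$ yields
$$\sigma^2\le2\kappa R\sigma+\tfrac{19}3R^2 .$$
Hence $\sigma\le4\kappa R$, which is the first claim.

It follows that $\|D^{0,t}\|\le5\kappa^2R\,T^{0,t}$. Put $\ell=44\kappa^2R$ and $\bar r_t=\max\{r_t,\ell\}$. Summing (5) over $i$ gives
$$g_t\le R^2+5\kappa^2R(R+r_t)\le\tfrac14\bar r_t^{\,2},\tag{6}$$
which also holds at $t=0$.

By (2), the length $j=\|z^{t+1}-z^t\|$ satisfies $j^2\le\alpha_tg_t+\alpha_t\|e^t\|j$. Therefore $j\le\alpha_t\|e^t\|+\sqrt{\alpha_tg_t}\le\bar r_t$, and
$$r_{t+1}\le2\bar r_t.\tag{7}$$

**3) Last exit times.** Suppose $r_{\bar t}>2\ell M^J$ for some $\bar t$. For $k=0,\dots,J$, let $t_k$ be the last time before $\bar t$ with $r_t\le2\ell M^k$, and put $a_k=r_{t_k}$. By (7),
$$\ell M^k<a_k\le2\ell M^k .$$
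In particular $t_0<\dots<t_J$. Also $r_u\ge a_k\ge4R$ for $t_k\le u\le\bar t$.

Let $E_k=\sum_{u=t_k}^{\bar t-1}\alpha_ur_u^2$. From $\|e^u\|\le2\kappa r_u$ and (6) we obtain
$$\|D^{t_k,t}\|\le\frac{2\kappa E_k}{a_k},\qquad T^{t_k,t}g_{t_k}\le\frac{E_k}4\qquad(t_k<t\le\bar t).\tag{8}$$
Define $p^k=z^{t_k}/a_k$ and $q^k=a_kD^{t_k,\bar t}/(2\kappa E_k)$. Then $\|p^k\|=1$ and $\|q^k\|\le1$. By (4) and (8),
$$\langle p^k,q^k\rangle\ge\frac1{8\kappa}.\tag{9}$$

For $k<l$, split $D^{t_k,\bar t}=D^{t_k,t_l}+D^{t_l,\bar t}$. Apply (5) to the first term and (8) to both. For each player $i$,
$$\langle z_i^{t_l},D_i^{t_k,\bar t}\rangle\le2\kappa E_k+\tfrac14E_k+2\kappa E_l\le5\kappa E_k .$$
Since $a_k/a_l\le2/M$, this gives
$$\langle p_i^l,q_i^k\rangle\le5/M.\tag{10}$$

**4) Counting.** We have $\sum_i(\|p_i^k\|\|q_i^k\|+1/N)\le2$. By (9), each $k$ can therefore be assigned to a player $i$ with
$$\langle p_i^k,q_i^k\rangle\ge\frac1{16\kappa}\Big(\|p_i^k\|\|q_i^k\|+\frac1N\Big).$$
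Both $\|p_i^k\|$ and $\|q_i^k\|$ are then at least $1/(16\kappa N)$.

Normalize the pairs assigned to player $i$. By (10) and the inequality $5(16\kappa N)^2/M\le1/(32\kappa)$, they satisfy Lemma 1 with $\eta=1/(32\kappa)$. So player $i$ receives at most $J_i$ indices. There are $J+1$ indices, a contradiction. Hence $r_t\le2\ell M^J\le\bar\Lambda R$ for all $t$. ■

### B. Lower Bound

The construction needs a long path on the sphere that avoids itself, and a way to turn a path into an OMD trajectory.

**Lemma 2.** *Let $n\ge4$ and $0<\delta\le\frac12$, and let $S\le(2\delta)^{3-n}/1044$ be a positive integer. There is a Lipschitz curve $\omega$ from $[0,S]$ to the unit sphere of $\mathbb R^n$ with $\|\omega(s)-\omega(s')\|\ge\delta$ whenever $|s-s'|>2$.*

*Proof:* Choose $\omega(0),\dots,\omega(S)$ independently and uniformly, and join consecutive points by shortest arcs at constant speed. Divide each arc into $\lceil\pi/\delta\rceil\le4/\delta$ equal pieces and mark their midpoints. By rotation invariance, each marked point is uniform.

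For two nonadjacent arcs, call it a bad event if their distance is less than $\delta$. This forces two independent marked points to lie within $2\delta$ of each other. A cap of Euclidean radius $r\le1$ has normalized measure at most $r^{n-1}$. Each bad event therefore has probability at most
$$P=(4/\delta)^2(2\delta)^{n-1}=64(2\delta)^{n-3}.$$

The Lovász local lemma [14] states that finitely many events of probability at most $P$, each mutually independent of all but at most $D$ others, are all avoided with positive probability if $eP(D+1)\le1$. Here each bad event shares an endpoint with fewer than $6S$ others. Since $384e<1044$, we have $6eSP\le1$, and the lemma applies. ■

The next lemma says that a path can be realized if, at each time, its whole future lies in improving directions. The cost is one extra coordinate.

**Lemma 3.** *Let $w,f:[0,S]\to\mathbb R^d$ be Lipschitz, and suppose that for some $c>0$,*
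$$\langle f(s),w(s')-w(s)\rangle\ge c\,(s'-s)\qquad(s\le s').\tag{11}$$
*Then there are a continuous function $\phi>0$ and Lipschitz maps $\zeta:[0,S]\to[-1,1]$ and $Y:[0,S]\to\mathbb R^{d+1}$ such that, with $W=(w,\zeta)$:*

1) *$Y'=\phi\cdot(f,-\zeta)$;*
2) *$W(s)$ is the projection of $Y(s)$ onto $Z=\operatorname{conv}(\{0\}\cup W([0,S]))$ for every $s$.*

*Proof:* Let $B>0$ be a Lipschitz constant for both $w$ and $f$. Put $\lambda=4B^2/c$ and $\phi(u)=\lambda e^{\lambda(S-u)}$. We first show that for all $s,t\in[0,S]$,
$$I(t,s):=\int_t^s\phi(u)\langle f(u),w(s)-w(u)\rangle\,du\ \ge\ B^2(s-t)^2.\tag{12}$$
For $s\ge t$, this follows from (11) and $\phi\ge\lambda$. For $s\le u\le t$, (11) gives
$$\langle f(u),w(u)-w(s)\rangle\ge c(u-s)-B^2(u-s)^2.$$
Integration by parts shows $\int_0^{t-s}r^2e^{-\lambda r}dr\le\frac2\lambda\int_0^{t-s}re^{-\lambda r}dr$. Consequently
$$I(t,s)\ge\frac c2\int_s^t\phi(u)(u-s)\,du\ge\frac{c\lambda}4(t-s)^2,$$
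which proves (12).

Now put $P(s)=\int_0^s\phi f\,du-w(s)$ and $\psi=\langle P,w'\rangle$, a bounded measurable function. For a parameter $\sigma\ge0$, consider the system
$$\beta'=-\psi/\nu,\qquad\nu'=-\sigma^2(\phi\beta-\psi/\nu),$$
with $\nu(0)=1$ and $\beta(0)=1+\max|\langle P,w\rangle|+\int_0^S|\psi|$.

For $\sigma=0$, the solution has $\nu=1$ and $\beta\ge1+|\langle P,w\rangle|$. By continuous dependence, for small $\sigma>0$ there is a solution on $[0,S]$ with $\nu\ge\frac12$ and $\nu\beta>|\langle P,w\rangle|$. Both $\beta$ and $\beta'$ are bounded uniformly in such $\sigma$.

Define $\zeta=\sigma\beta$, $U=(P,\nu/\sigma)$ and $Y=W+U$. For small $\sigma$ we have $|\zeta|\le1$. The differential equations give statement 1, together with
$$\langle U,W'\rangle=0\ \text{ a.e.},\qquad\langle U,W\rangle=\langle P,w\rangle+\nu\beta>0 .$$
Integrating the derivative of $u\mapsto\langle U(u),W(s)-W(u)\rangle$ from $t$ to $s$, we find
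$$\begin{aligned}-\langle U(t),W(s)-W(t)\rangle&=\int_t^s\langle Y'(u)-W'(u),W(s)-W(u)\rangle\,du\\&=I(t,s)-\tfrac12\|W(s)-W(t)\|^2-\int_t^s\phi(u)\zeta(u)\big(\zeta(s)-\zeta(u)\big)du\\&\ge\big(\tfrac12B^2-O(\sigma^2)\big)(s-t)^2 .\end{aligned}$$
The error term is uniform in $s$ and $t$, so this is nonnegative for small $\sigma$. Thus $\langle U(t),z-W(t)\rangle\le0$ for $z=0$ and for every $z=W(s)$, hence for all $z\in Z$. This is statement 2. ■

**Theorem 3.** *Let $m\ge8$, and suppose that*
$$S=\Big\lfloor\tfrac1{1044}\,(\kappa/432)^{(m-7)/2}\Big\rfloor\ge1 .$$
*There is a two-player concave game such that:*

1) *the action sets are polytopes in $\mathbb R^m$ containing $0$, and the payoffs are $C^\infty$;*
2) *$-v$ is $1$-strongly monotone and $\kappa$-Lipschitz, and $v(0)=0$;*
3) *with Euclidean regularizers, there is $y^0$ with $x^0=C(y^0)\neq0$ from which OMD escapes to distance $\frac12e^S\|x^0\|$.*

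*Proof:* Put $n=m-4$, $\gamma=\kappa/3>144$ and $\delta=6/\sqrt\gamma$. Then $(2\delta)^{3-n}=(\kappa/432)^{(m-7)/2}$, so Lemma 2 provides a curve $\omega$ on $[0,S]$.

**1) Payoffs.** Identify $\mathbb R^2$ with $\mathbb C$, and write
$$x_i=(a_i,q_i,p_i,\zeta_i)\in[0,\infty)\times\mathbb R^n\times\mathbb C\times\mathbb R .$$
With $j$ denoting the other player, let
$$u_i=-\tfrac12\|x_i\|^2+15(-1)^i\langle p_1,p_2\rangle-\tfrac\gamma2\Big[\|q_i\|^2-(\|q_i\|-a_j)_+^2-2a_i\|q_j\|+(a_i-\|q_j\|)_+^2\Big].$$
Let $\Pi_a$ be the projection onto the centered ball of radius $a$, and define
$$G(q,a)=\big(\Pi_aq,\ (a-\|q\|)_+-\|q\|\big).$$
Then $-v$ is the identity plus the direct sum of $\gamma G$ on $(q_1,a_2)$, $\gamma G$ on $(q_2,a_1)$, the skew map $(p_1,p_2)\mapsto15(p_2,-p_1)$, and zero on $(\zeta_1,\zeta_2)$.

The map $G$ is locally Lipschitz. On $q$-directions orthogonal to $q$, its Jacobian is multiplication by $\min\{1,a/\|q\|\}$. On the plane spanned by the radial direction and the $a$-direction, the Jacobian is
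$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\ \text{ if }\|q\|>a,\qquad\begin{pmatrix}1&0\\-2&1\end{pmatrix}\ \text{ if }0<\|q\|<a .$$
Both matrices have positive semidefinite symmetric part and norm at most $1+\sqrt2$. Hence $-v$ is $1$-strongly monotone, with Lipschitz constant at most $1+(1+\sqrt2)\gamma\le\kappa$. In particular the game is concave. Also $v(0)=0$.

**2) An improving path that moves outward.** Let $p_1(s)=e^{s+\mathrm is/2}$ and $p_2(s)=-\mathrm ip_1(s)$, and put
$$w_i(s)=\big(e^s,\ e^s\omega(s),\ p_i(s)\big).$$
Along this path, whatever the $\zeta$-coordinates are, the first three blocks of $v_i$ equal
$$f_i(s)=-\big((1-\gamma)e^s,\ (1+\gamma)e^s\omega(s),\ (1-15\mathrm i)\,p_i(s)\big).$$
For $r=s'-s\ge0$, direct computation gives
$$\langle f_i(s),w_i(s')-w_i(s)\rangle=e^{2s}(3-e^rk),$$
where
$$k=2+\cos\tfrac r2-15\sin\tfrac r2-\tfrac{1+\gamma}2\|\omega(s')-\omega(s)\|^2 .$$

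If $r\le2$, then $\sin\frac r2\ge0.4r$, so $k\le3-6r\le3e^{-2r}$. It follows that $3-e^rk\ge3(1-e^{-r})\ge r$.

If $r>2$, then $k\le18-\gamma\delta^2/2=0$, so $3-e^rk\ge3$.

Thus (11) holds with $c=1/S$.

**3) Action sets.** Apply Lemma 3 to $(w_1,f_1)$, obtaining $\phi$, $\zeta$, $Y_1$ and $Z_1$. The pair $(w_2,f_2)$ differs from $(w_1,f_1)$ by a rotation of the $p$-plane. The same rotation gives $Y_2$ and $Z_2$, with the same $\phi$ and $\zeta$.

Take $\mathcal X_i=Z_i$, which lies in $\{a_i\ge0\}$. The last component of $v_i$ is $-\zeta_i$. Therefore $(Y_1,Y_2)$ solves (3) in the time variable $\tau=\int_0^s\phi$. Each player's action starts with norm between $\sqrt3$ and $2$, and ends with norm at least $\sqrt3e^S$. The distance to $0$ thus grows by a factor of at least $\frac{\sqrt3}2e^S$.

**4) Polytopes and smooth payoffs.** Replace $Z_i$ by the convex hull of $0$ and a fine finite subset of its defining curve. Replace $u_i(x)$ by $\int u_i(x+\xi)\chi(\xi)\,d\xi$, where $\chi$ is a smooth probability density supported near $0$ inside $\{a_1,a_2>0\}$. Then subtract a linear function of $x_i$ to restore $v(0)=0$.

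These operations preserve the monotonicity and Lipschitz constants. They change the right-hand side of (3) by an arbitrarily small amount, uniformly on bounded sets, and the same is true of $C$. By Grönwall's inequality, the growth factor remains larger than $\frac12e^S$. Remark 1 now gives statement 3. ■

Theorems 2 and 3 together determine the order of the overshoot.

**Corollary 1.** *With $m$ and $S$ as in Theorem 3,*
$$S-\log2\ \le\ \log\Lambda(m,\kappa)\ \le\ 9\,(256\kappa)^{(m+1)/2}\log(70\kappa).$$
*Whenever $S\ge2$, it follows that*
$$\log\log\Lambda(m,\kappa)=\tfrac m2\log\kappa+O(m+\log\kappa),$$
*with an absolute implied constant. For each fixed $\kappa>432$, we have $\Lambda(m,\kappa)=\exp(\exp(\Theta(m)))$.*

*Remark 3.* The game of Theorem 3 passes the Hessian test of [1], and its choice map is conforming. To see the latter, note that for $x=C(y)$,
$$F(y)=\tfrac12\|x-x^*\|^2+\langle y-x,x-x^*\rangle .$$
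On a polytope, the last term vanishes when $x$ is near $x^*$, because every face containing $x$ then contains $x^*$. The same argument applies at any base point.

*Remark 4.* The effect does not occur in games with a $\mu$-strongly concave, $L$-smooth potential. By (2), the potential is nondecreasing along exact runs with the steps of Theorem 2 (see also [7]). This gives $\|x^t-x^*\|\le\sqrt{\kappa+2}\,\rho(x^0)$ in every dimension.

## V. Online Mirror Descent under Biased Feedback

The overshoot in Theorem 3 starts from a specially chosen score. We now show that small feedback errors can create such a score, and that Theorem 2 limits their long-run effect. We begin with the upper bound.

**Theorem 4.** *Let $x^*$ be strongly stable. Run Algorithm 1 with any regularizers and any initial score, and suppose that:*

1) *$\alpha_t\to0$ and $\sum\alpha_t=\infty$;*
2) *$b^t=\beta^t+\xi^t$, where $(\beta^t)$ is bounded and $\sum\alpha_t\xi^t$ converges.*

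*Then*
$$\limsup_t\|x^t-x^*\|\le\frac{\bar\Lambda}\mu\limsup_t\|\beta^t\| .$$

The series converges almost surely in the noise model of [1], where $\xi^t$ is a martingale difference of bounded variance and $\sum\alpha_t^2<\infty$. So any vanishing bias preserves almost sure convergence, with no condition on its rate and without conformity.

*Proof:* Put $\tilde y^t=y^t+\sum_{u\ge t}\alpha_u\xi^u$. Then $C(\tilde y^t)-x^t\to0$. By uniform continuity of $v$, the sequence $\tilde y^t$ is a run with errors $\beta^t+o(1)$. We may therefore assume $\xi^t=0$. Normalize as in the proof of Theorem 2, and fix $\epsilon>\epsilon'>\limsup\|b^t\|$.

For large $t$, (1) gives
$$F(y^{t+1})\le F(y^t)-\alpha_t\big(g_t+r_t^2-\epsilon'r_t-O(\alpha_t)\big).$$
If $\rho(x^t)>\epsilon$, then
$$g_t+r_t^2-\epsilon'r_t\ge\min\{\epsilon(\epsilon-\epsilon'),\tfrac34\epsilon^2\}>0.$$
Since $F\ge0$ and $\sum\alpha_t=\infty$, we must have $\rho(x^t)\le\epsilon$ at arbitrarily late times. Apply Theorem 2 from such a time, and let $\epsilon$ decrease to $\limsup\|b^t\|$. ■

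**Theorem 5.** *Fix any steps with $\alpha_t\to0$ and $\sum\alpha_t=\infty$. Use Euclidean regularizers and start at equilibrium, with $y^0=x^*$.*

1) *In the game of Theorem 3, there are $\epsilon>0$ and errors $\|b^t\|\le\epsilon$ such that $\limsup\|x^t-x^*\|\ge e^S\epsilon/(4\kappa)$.*
2) *In the game of Theorem 1, there are errors $b^t\to0$ such that $\limsup\|x^t-x^*\|\ge1$.*

*Proof:* Translate actions and scores so that $x^*=0$. Let $L$ be a Lipschitz constant of $v$, and put $\mathcal Y_\delta=\{y:\|C(y)\|\le\delta\}$.

This set is star-shaped about $0$. Indeed, let $x=C(y)$ and $x'=C(\lambda y)$ with $0\le\lambda\le1$. The two projection inequalities give $\langle x'-\lambda x,x'-x\rangle\le0$. Hence $(\|x'\|-\|x\|)(\|x'\|-\lambda\|x\|)\le0$, and so $\|x'\|\le\|x\|$.

On $\mathcal Y_\delta$ we have $\|v(C(y))\|\le L\delta$. Errors of norm at most $2L\delta$ can therefore make $v(x^t)+b^t$ equal to any vector of norm at most $L\delta$. Since $\sum\alpha_t=\infty$, they can move the score between any two points of $\mathcal Y_\delta$ in finitely many steps, by way of $0$. They can also hold it fixed.

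Now run the following cycle. Move the score to an escaping score in $\mathcal Y_\delta$, and hold it there until all remaining steps are below the threshold $\bar\alpha$ of Remark 1. Then set the errors to zero, so that the escape occurs. Keep them at zero until the score enters $\mathcal Y_{\delta'}$, where $\delta'>0$ is the radius for the next cycle. This must happen, since otherwise variational stability and (1) would force $F(y^t)\to-\infty$.

For statement 1, take $L=\kappa$ and use the initial distance of Theorem 3 as $\delta$ in every cycle, so that $\epsilon=2\kappa\delta$. For statement 2, let the radii tend to zero. ■

*Remark 5.* The excursions in statement 1 cover a fixed fraction of the diameter of $\mathcal X$. Ruling them out under worst-case errors requires gradients accurate to exponentially many bits in $m$.

This sensitivity comes from the lazy update. For the eager update $x^{t+1}=\Pi_{\mathcal X}(x^t+\alpha_t(v(x^t)+b^t))$, nonexpansiveness of the projection gives
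$$\|x^{t+1}-x^*\|\le\sqrt{1-2\mu\alpha_t+L^2\alpha_t^2}\;\|x^t-x^*\|+\alpha_t\epsilon .$$
With the steps of Theorem 5, its long-run error is at most $\epsilon/\mu$.

## VI. Conclusion and Future Work

Variational stability makes an equilibrium attracting under OMD, but it need not make it Lyapunov stable. Strong stability does, for all action sets and regularizers. The worst-case constant is doubly exponential in the dimension of the players' actions, and so is the amplification of feedback errors.

Our bounds place the exponent of $\kappa$ in $\log\Lambda$ between $(m-7)/2$ and $(m+1)/2$, and we have not determined its exact value. The lower bound also uses specially built polytopes and payoffs that are neither quadratic nor zero-sum. The overshoot for those two classes of payoffs, and for fixed geometries such as the simplex with the entropic regularizer, remains to be determined.
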